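\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\N}{\mathcal N}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\sn}[1]{\|#1\|_{\mathrm m}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\wt}{wt}

\title{Sharp Stability Margins of State Tracking\\ for Multi-agent Networked Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the stability of a feedback gain that is run through state tracking, a model-free scheme in which each agent estimates the global state by averaging the estimates of its neighbors. For every network, the exact small-gain threshold is the reciprocal of one number, which we call the distortion. For $L$ agents with neighborhoods of size at most $d$, we prove that the distortion is at most $2\sqrt d\log_2(8L/d)$, whatever the graph, the weights and the constant link delays. This order is optimal in both $L$ and $d$. On bounded-degree graphs, symmetric weights with self-weights bounded below reduce the worst case to $\Theta(\sqrt{\log L})$, and every such graph has weights that make the distortion independent of $L$. Relaying the newest data along shortest paths can be far worse: its distortion reaches order $\sqrt{L/\log L}$ on graphs of degree five. On these graphs the optimal Linear Quadratic Regulator (LQR) tolerates a constant physical coupling under averaging, but is destabilized by a vanishing coupling under relaying.
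\end{abstract}

\section{Introduction}
The optimal controller of a physically coupled multi-agent system generally needs the global state, while each agent hears only from its neighbors. Wang, Lin, Jafarkhani and Zhang \cite{wang} bridge this gap with \emph{state tracking} (ST). Agent $i$ keeps an estimate $Z_i$ of the global state $X$. It overwrites the entries that belong to its neighbors, averages the other entries with its neighbors' estimates, and applies $u_i=K_iZ_i$. The scheme needs no model, so it can be combined with Q-learning. The communication graph may be unrelated to the physical coupling.

Nevertheless, the tracker changes the closed loop. The analysis in \cite[Appendix C]{wang} propagates the state with the nominal matrix $A+BK$, but the agents act on data of many different ages. A gain with entries $\pm L^{-1/2}$ can have norm one because its signs cancel. Unequal delays can align these signs at some frequency, and so amplify the gain by $\sqrt L$.

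In this work, we ask how much of this amplification state tracking can produce. We also ask why one should average at all. With messages of the same size, an agent could copy each entry from the neighbor closest to its source. This \emph{relay} always delivers data at least as recent as ST does, so it seems to be the better scheme.

We show that on bounded-degree graphs the relay can lose nearly the whole factor $\sqrt L$, whereas ST never loses more than a logarithm. The reason is that ST uses one weight matrix for all sources. Its delays are therefore hitting times of a single random walk, which makes the matrix of delay filters close to low rank.

The main contributions are the following.
\begin{itemize}
\item We bound the distortion of ST by $2\sqrt d\log_2(8L/d)$, with no dependence on the spectral gap, the smallest weight or the link delays (Theorem~\ref{thm:main}). The key lemma extends the classical logarithmic bound for triangular truncation to the normalized inverse of every strictly diagonally dominant matrix.
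\item We improve the bound for symmetric weights, and construct weights on every graph for which it depends only on the degree (Theorem~\ref{thm:main}).
\item We separate ST from the relay (Theorem~\ref{thm:relay}) and prove matching lower bounds (Theorem~\ref{thm:lower}). The separation and the lower bound for general weights hold for scalar agents that use the exact LQR gain.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Scheme & Worst distortion on bounded-degree graphs\\
\midrule
Shortest-path relay & between $\Omega(\sqrt{L/\log L})$ and $O(\sqrt L)$\\
ST, arbitrary weights & $\Theta(\log L)$\\
ST, symmetric weights with $w_{ii}\ge1/5$ & $\Theta(\sqrt{\log L})$\\
ST, weights designed for the graph & $O(1)$\\
\bottomrule
\end{tabular}
\caption{Summary of the results. The small-gain threshold is the reciprocal of the distortion.}
\end{table}

\section{Related Work}
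\textbf{Distributed LQR Control.} The tracker is that of \cite{wang}. Similar pinned consensus estimators are used in Nash equilibrium seeking \cite{ye}. The robustness of pinned consensus is usually measured through the spectrum of a grounded Laplacian \cite{pirani}. For doubly stochastic weights and a single source, its smallest eigenvalue is of order $d/L$ at best, so bounds that divide by it lose a power of $L$. Another line of work truncates controllers or responses that decay in space \cite{shin,zhou}. It requires the physical coupling to be local in the graph, which we do not assume. That a spread of delays can be safer than one delay is known for scalar loops \cite{bernard}. We know of no earlier bound for ST, uniform over graphs and weights, that improves on the elementary $O(\sqrt L)$.

\textbf{Schur Multipliers.} Kwapie\'n and Pe\l czy\'nski \cite{kp} proved that triangular truncation has norm of order $\log L$. This is our problem for a deterministic walk on a path, and the Hilbert transform test in Theorem~\ref{thm:lower} comes from that theory. Multipliers that depend on graph distance, as the relay does, have been characterized on trees and their products \cite{hss,vergara}. Low-rank compression of reversible chains through selected states is studied in \cite{fornace}. Our proof for general chains uses an exchangeability argument familiar from random sampling \cite{cs,cohen}. Our weight design uses nested tree partitions in the style of \cite{fred}. Proposition~\ref{prop:gain} is an application of the standard small-gain theorem and its converse \cite{zdg}.

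\section{Problem Formulation}
\subsection{Notation}
We write $[L]=\{1,\dots,L\}$, $\one$ for the all-ones vector, and $D_u$ for the diagonal matrix with diagonal $u$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Transfer matrices are written in the delay variable $\zeta=z^{-1}$, and $\|T\|_\infty=\max_{|\zeta|\le1}\|T(\zeta)\|$.

Let $K\circ M$ be the matrix with entries, or blocks, $M_{ij}K_{ij}$. The Schur multiplier norm is $\sn M=\max_{\|K\|\le1}\|K\circ M\|$, over complex matrices $K$. It satisfies
\begin{equation}\label{eq:schur}
\sn M=\max_{u,v\ge0,\ \|u\|=\|v\|=1}\|D_uMD_v\|_1
=\min_{M_{ij}=\langle a_i,b_j\rangle}\ \max_i\|a_i\|\,\max_j\|b_j\| .
\end{equation}
The first identity is trace duality. The second is Grothendieck's characterization, which also gives $\|K\circ M\|\le\sn M\|K\|$ for block matrices $K$ \cite[Theorem 5.1]{pisier}. Three facts follow directly from it.
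\begin{itemize}
\item[(S1)] $\sn M$ is at most the largest Euclidean norm of a column of $M$.
\item[(S2)] $\sn{CMC'}\le\sn M$ if the rows of $C$ and the columns of $C'$ have $\ell_1$ norm at most one.
\item[(S3)] $\sn{[M_1,\dots,M_p]}^2\le\sum_l\sn{M_l}^2$.
\end{itemize}

\subsection{Multi-Agent LTI System Model}
There are $L\ge2$ agents with states $x_i$ and inputs $u_i$. The stacked vectors obey
\[
X(t+1)=AX(t)+BU(t),\qquad B=\mathrm{diag}(B_1,\dots,B_L).
\]
The cost is $J=\sum_{t\ge0}\big(X(t)^\top PX(t)+U(t)^\top RU(t)\big)$ with block-diagonal $P,R\succ0$. For a stabilizable plant, let $S\succ0$ solve the discrete Riccati equation. The optimal gain is $K^*=-(R+B^\top SB)^{-1}B^\top SA$, with cost $J^*=X(0)^\top SX(0)$.

The agents communicate over an undirected graph. The set $\N_i$ consists of $i$ and its neighbors, and $d=\max_i|\N_i|$. The following is assumed throughout.

\begin{assumption}[Graph and Weights]\label{asu:w}
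The graph is connected and static. The matrix $W=[w_{ik}]$ is row stochastic, and $w_{ik}>0$ if and only if $k\in\N_i$.
\end{assumption}

\subsection{LQR Control with State Tracking}
Agent $i$ holds $Z_i=\mathrm{col}(\bar x_{i1},\dots,\bar x_{iL})$ and applies $u_i(t)=\sum_jK_{ij}\bar x_{ij}(t)$. The estimates follow
\begin{equation}\label{eq:st}
\begin{aligned}
&\hat x_{ij}(t)=\bar x_{ij}(t)=x_j(t-\theta_{ij}), && j\in\N_i,\\
&\hat x_{ij}(t)=\bar x_{ij}(t-1),\qquad \bar x_{ij}(t)=\textstyle\sum_kw_{ik}\hat x_{kj}(t-\theta_{ik}), && j\notin\N_i .
\end{aligned}
\end{equation}
The integers $\theta_{ik}\ge0$ are link delays, with $\theta_{ii}=0$. The scheme of \cite{wang} is the case $\theta=0$.

The \emph{relay} is \eqref{eq:st} with $\theta=0$ and with the average replaced by $\hat x_{kj}(t)$, where $k$ follows $i$ on a fixed shortest path from $i$ to $j$.

For either scheme, we call the loop \emph{stable} if the plant state and all estimates tend to zero from every initial condition. In a stable loop they also tend to zero under any excitation that tends to zero.

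\section{State Tracking as a Schur Multiplier}
\subsection{Transfer Matrix of the Tracker}
Let $(Y_t)$ be the Markov chain with transition matrix $W$, and let $\tau_j=\min\{t\ge0:Y_t\in\N_j\}$. By connectivity $\tau_j$ has geometric tails, so \eqref{eq:st} is an exponentially stable linear system driven by $X$. Write $\hat x_{ij}=F_{ij}(\zeta)x_j$ and $\bar x_{ij}=H_{ij}(\zeta)x_j$. Then $F_{ij}=H_{ij}=\zeta^{\theta_{ij}}$ for $i\in\N_j$, and
\begin{equation}\label{eq:F}
F_{ij}=\sum_kw_{ik}\zeta^{1+\theta_{ik}}F_{kj},\qquad H_{ij}=F_{ij}/\zeta\qquad(i\notin\N_j).
\end{equation}
Iterating \eqref{eq:F} shows that $F_{ij}$ and $H_{ij}$ are probability generating functions of random delays. Hence they have modulus at most one for $|\zeta|\le1$. For $\theta=0$,
\begin{equation}\label{eq:hit}
F_{ij}=\Ex_i\,\zeta^{\tau_j},\qquad H_{ij}=\Ex_i\,\zeta^{(\tau_j-1)_+},\qquad
H^{\rm relay}_{ij}=\zeta^{(\dist(i,j)-2)_+}.
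\end{equation}
Since $\tau_j\ge\dist(i,j)-1$, no choice of weights delivers newer data than the relay.

\subsection{Distortion and the Small-Gain Threshold}
Put $E=H-\one\one^\top$. The input actually applied is $U=KX+(K\circ E)X$. We define the \emph{distortion} of the scheme by
\[
\Gamma=\max_{|\zeta|\le1}\sn{E(\zeta)} .
\]
By the maximum principle it is attained on $|\zeta|=1$. By (S1), $\Gamma\le2\sqrt L$.

For a gain $K$ with $A+BK$ Schur stable, let $T_K=\zeta(I-\zeta(A+BK))^{-1}B$. Let $\kappa(K)$ be the spectral-norm distance from $K$ to the gains $K'$ with $K'\circ E\equiv0$. These include all block-diagonal gains and, if $\theta=0$, all gains supported on the communication graph.

\begin{proposition}[Exact Threshold]\label{prop:gain}
Fix a network and either scheme.
\begin{itemize}
\item[(a)] If $A+BK$ is Schur stable and $\Gamma\kappa(K)\|T_K\|_\infty<1$, then the loop is stable. If also $K=K^*$ and the tracker starts with zero memory, then, with $\delta=\Gamma\kappa(K^*)$,
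\[
J\le J^*\left(1+\frac{\|R+B^\top SB\|}{\lambda_{\min}(P)}\,\frac{\delta^2}{(1-\delta\|T_{K^*}\|_\infty)^2}\right).
\]
\item[(b)] If $\Gamma>0$, then for every $\gamma>1$ there are a plant and a gain $K$ such that $A+BK$ is Schur stable, $\Gamma\kappa(K)\|T_K\|_\infty<\gamma$, and the loop is not stable.
\end{itemize}
\end{proposition}
The proof is in Appendix~\ref{app:gain}. It remains to find how large $\Gamma$ can be.

\section{Stability Analysis}
In this section, we bound the distortion of ST. The general bound needs only Assumption~\ref{asu:w}. The refined bounds need the following.

\begin{assumption}[Symmetric Weights]\label{asu:sym}
$W=W^\top$, $w_{ii}\ge\eta>0$ for all $i$, and $\theta=0$.
\end{assumption}

By \eqref{eq:F}, all columns of $F$ satisfy the same linear equations, each with at most $d$ exceptions. This alone controls the multiplier norm.

\begin{lemma}[Harmonic Columns]\label{lem:harm}
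Let $Q,F\in\mathbb C^{L\times L}$ satisfy $\sum_k|Q_{ik}|<1$ and $|F_{ij}|\le1$ for all $i,j$. Suppose that each $j$ has a nonempty set $\N_j$ of at most $d\le L$ indices such that $F_{ij}=\sum_kQ_{ik}F_{kj}$ for $i\notin\N_j$. Then
\[
\sn F\le\sqrt d\,\big(1+2\lceil\log_2(L/d)\rceil\big).
\]
\end{lemma}
\begin{proof}[Proof Sketch]
Sample $k$ columns, and stop a random walk when it first meets one of their exceptional sets. This gives an approximation of rank at most $kd$. It errs in a further random column only if the set of that column is met strictly first, which has probability at most $1/(k+1)$. Each dyadic block of singular values in \eqref{eq:schur} then contributes at most $2\sqrt d$. The full proof is in Appendix~\ref{app:harm}.
\end{proof}

For example, let $M$ be strictly row diagonally dominant. Take $Q=I-\mathrm{diag}(M)^{-1}M$ and $\N_j=\{j\}$. The matrix with entries $(M^{-1})_{ij}/(M^{-1})_{jj}$ then has multiplier norm at most $1+2\lceil\log_2L\rceil$. Triangular truncation is a limit of such matrices with $M$ bidiagonal.

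For symmetric weights, define
\[
\Lambda=I-W,\qquad g_k(\mu)=\big[(\mu I+\Lambda)^{-1}\big]_{kk},\qquad
b(W)=\sup_{\mu>0}\frac{\max_kg_k(\mu)}{\min_kg_k(\mu)} .
\]

\begin{lemma}[Symmetric Weights]\label{lem:sym}
Under Assumption~\ref{asu:sym}, $\sn{F(\zeta)}\le(18d/\eta)\sqrt{1+\log_2b(W)}$ for $|\zeta|<1$.
\end{lemma}
\begin{proof}[Proof Sketch]
Group the agents by the dyadic size of $g_k$. On each group, the normalized resolvent has a bounded factorization. The Markov property extends it to all rows, and (S3) combines the groups. The full proof is in Appendix~\ref{app:sym}.
\end{proof}

\begin{lemma}[Balanced Weights]\label{lem:design}
Every connected graph has symmetric weights satisfying Assumption~\ref{asu:w} with $w_{ii}\ge1/2$, all edge weights at least $L^{-4}$, and $b(W)\le32d^5$.
\end{lemma}
\begin{proof}[Proof Sketch]
Split a spanning tree into nested cells, of comparable size at each level. Give geometrically smaller weights to edges that join larger cells. At every time scale, all agents then average over comparably many others. The full proof is in Appendix~\ref{app:design}.
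\end{proof}

We can now state the main result.

\begin{theorem}[Distortion of State Tracking]\label{thm:main}
\leavevmode
\begin{itemize}
\item[(a)] For all graphs and weights satisfying Assumption~\ref{asu:w}, and all link delays,
\[
\Gamma\le2\sqrt d\,\log_2(8L/d).
\]
\item[(b)] Under Assumption~\ref{asu:sym}, $\Gamma\le(20d/\eta)\sqrt{1+\log_2L}$. If $W$ is also invariant under a transitive group of permutations, then $\Gamma\le20d/\eta$.
\item[(c)] On every connected graph with $\theta=0$, the weights of Lemma~\ref{lem:design} give $\Gamma\le40d\sqrt{6+5\log_2d}$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $F^{\rm loc}$ keep the entries of $F$ with $i\in\N_j$ and be zero elsewhere. Then $H=\zeta^{-1}F+(1-\zeta^{-1})F^{\rm loc}$, and $\sn{F^{\rm loc}}\le\sqrt d$ by (S1). Taking $|\zeta|=1$ and using continuity,
\begin{equation}\label{eq:GF}
\Gamma\le\sup_{|\zeta|<1}\sn{F(\zeta)}+2\sqrt d+1 .
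\end{equation}
Lemma~\ref{lem:harm} with $Q_{ik}=w_{ik}\zeta^{1+\theta_{ik}}$ gives $\Gamma\le\sqrt d\,(6+2\log_2(L/d))$, which is (a).

Since $2\sqrt d+1\le2d$ for $d\ge2$, Lemma~\ref{lem:sym} and \eqref{eq:GF} give $\Gamma\le(20d/\eta)\sqrt{1+\log_2b(W)}$. From $\Lambda\succeq0$ and $\Lambda\one=0$ we get $1/(L\mu)\le g_k\le1/\mu$, so $b(W)\le L$. In the transitive case $b(W)=1$. This proves (b). Part (c) follows from the same bound and Lemma~\ref{lem:design}.
\end{proof}

To express the result in terms of the plant, take scalar agents with $B=P=R=I$, as in the experiments of \cite{wang}. For $a\in\mathbb R$, define the \emph{critical coupling}
\[
\varepsilon^*(a)=\inf\{\|A-aI\|:\ \text{the loop with the optimal gain $K^*$ of $A$ is not stable}\}.
\]
For $|a|>1$ the uncoupled agents are open-loop unstable.

\begin{corollary}[Critical Coupling]\label{cor:lqr}
For either scheme and every $a$, $\varepsilon^*(a)\ge1/(8\max\{\Gamma,1\})$. In particular, ST always satisfies
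\[
\varepsilon^*(a)\ge\frac1{16\sqrt d\,\log_2(8L/d)} .
\]
\end{corollary}
The proof is in Appendix~\ref{app:lqr}.

\section{Examples}
In this section, we first set up a test for instability. We then compare ST with the relay, and show that the orders in Theorem~\ref{thm:main} are attained. All examples have $\theta=0$ and doubly stochastic weights.

\subsection{Setup}
\begin{lemma}[Instability Test]\label{lem:test}
Let $O\ne0$ be real, with $O^\top=\pm O$ and $O^\top O=I-\Pi$. Here $\Pi$ is either zero or an orthogonal projection that is a stochastic matrix. Suppose that $O$, $O\circ E(\zeta)$ and $\Pi\circ E(\zeta)$ each have constant row sums for $\zeta\in[-1,1]$. Let $f(\zeta)$ be the row sum of $O\circ E(\zeta)$. Then, for all $a\in\mathbb R$ and $\zeta_0\in[-1,1]$,
\[
\Gamma\ge|f(\zeta_0)|,\qquad\varepsilon^*(a)\le8/|\zeta_0f(\zeta_0)| .
\]
\end{lemma}
The proof is in Appendix~\ref{app:lqr}. It produces an exponentially growing solution.

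Let $V=\mathbb Z_4^n$ and $q=4^n$. Let $\wt(v)$ be the number of nonzero coordinates of $v$, and put $h(v)=(-1)^{\wt(v)}$. The matrix $\Omega_{xy}=h(y-x)/\sqrt q$ is the $n$th tensor power of the $4\times4$ matrix $I-\frac12\one\one^\top$. Hence $\Omega$ is symmetric and orthogonal, and $\sum_vh(v)=(-2)^n$.

\subsection{State Tracking versus Relaying}
\begin{theorem}[Separation]\label{thm:relay}
For every even $n\ge4$ there is a graph of degree five with $L=n4^n$ vertices on which, for every $a$:
\begin{itemize}
\item ST with uniform weights has $\Gamma\le720$ and $\varepsilon^*(a)\ge1/5760$;
\item the relay has $\Gamma\ge\frac12\sqrt{L/n}$ and $\varepsilon^*(a)\le16\sqrt{n/L}$.
\end{itemize}
\end{theorem}
\begin{proof}
Take the lamplighter graph on $\mathbb Z_n\times V$. The vertex $(s,x)$ is joined to $(s\pm1,x)$, and to the three vertices $(s,y)$ where $y$ differs from $x$ only in coordinate $s$. Translations of $V$, and simultaneous rotations of $s$ and of the coordinates, generate a transitive group of automorphisms. The first claim follows from Theorem~\ref{thm:main}(b), with $d=6$ and $\eta=1/6$, and Corollary~\ref{cor:lqr}.

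A shortest path from $(s,x)$ to $(s,x+v)$ changes each coordinate in the support of $v$ exactly once, and changes no other coordinate. Its remaining steps form a closed walk on an even cycle. Its length therefore has the parity of $\wt(v)$. By \eqref{eq:hit}, the corresponding entry of $E(-1)$ for the relay is $h(v)-1$, except at the three neighbors, where it is $0$.

Take $O=I_n\otimes\Omega$ and $\Pi=0$. The automorphisms above preserve $O$ and $E$, so all row sums are constant, and
\[
f(-1)=\frac1{\sqrt q}\Big(\sum_vh(v)(h(v)-1)-6\Big)=\frac{4^n-2^n-6}{2^n}\ge2^{n-1}.
\]
Lemma~\ref{lem:test} gives the second claim.
\end{proof}

\subsection{Impact of the Weights}
\begin{theorem}[Sharpness]\label{thm:lower}
\leavevmode
\begin{itemize}
\item[(a)] For every $q=4^n\ge4$ and every even $m\ge4$, there is a network with $L=mq$, $q/4\le d\le2q$ and $w_{ii}\ge1/2$ on which ST has, for every $a$,
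\[
\Gamma\ge\frac{\sqrt q\,\ln m}{100},\qquad\varepsilon^*(a)\le\frac{800}{\sqrt q\,\ln m}.
\]
\item[(b)] For every $n\ge1$ there is a tree with $4^n\le L=O(16^n)$, $d=5$, all edge weights equal to $1/5$ and $w_{ii}\ge1/5$, on which ST has $\Gamma\ge\sqrt n/320$.
\end{itemize}
\end{theorem}
\begin{proof}[Proof Sketch]
For (a), take $q$ cycles with drift, linked in a Hadamard pattern, and test against the tensor product of a Hilbert transform with $\Omega$. For (b), take a binary tree whose edges double in length at each level, attach a large reservoir at the root, and test against Haar functions. The full proofs are in Appendices~\ref{app:cycle} and~\ref{app:tree}.
\end{proof}

Part (a) matches Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:lqr} up to absolute constants. Its systems satisfy the stabilizability, connectivity and weight assumptions of \cite{wang}, yet the loop diverges at $K^*$ itself. Thus stability of $A+BK$ does not suffice for the tracking argument in \cite[Appendix C]{wang}. Proposition~\ref{prop:gain} and Theorem~\ref{thm:main} supply a sufficient condition for each fixed gain.

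\section{Conclusions and Future Work}
This work determines the order of the worst-case stability margin of state tracking. On bounded-degree graphs the loss is logarithmic in the number of agents, and well-chosen weights remove it. Relaying the newest data can lose a polynomial factor. The results concern fixed gains and static networks, and we make no claim about the convergence of the Q-learning step. The constants are not optimized. It remains open whether the relay can reach order $\sqrt L$ at bounded degree, and what the margin is when the weights vary in time.

\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:gain}}\label{app:gain}
(a) The loop connects two internally stable systems, with transfer matrices $T_K$ and $K\circ E$. Since $K\circ E=(K-K')\circ E$ whenever $K'\circ E\equiv0$, we have $\|K\circ E\|_\infty\le\Gamma\kappa(K)$. The small-gain theorem gives stability.

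For $K=K^*$, let $e=U-K^*X$, and let $X^*$ be the optimal trajectory. With zero memory, $e=(K^*\circ E)(X^*+T_{K^*}e)$. Hence
\[
\|e\|_{\ell_2}\le\frac{\delta\,\|X^*\|_{\ell_2}}{1-\delta\|T_{K^*}\|_\infty}.
\]
Completing the square gives $J=J^*+\sum_te(t)^\top(R+B^\top SB)e(t)$. The cost bound follows because $\lambda_{\min}(P)\|X^*\|_{\ell_2}^2\le J^*$.

(b) Suppose that $0<|\zeta|\le1$, $x\ne0$ and
\begin{equation}\label{eq:char}
x=\zeta\big(A+BK+B(K\circ E(\zeta))\big)x .
\end{equation}
Then $X(t)=\zeta^{-t}x$, $\bar x_{ij}(t)=H_{ij}(\zeta)\zeta^{-t}x_j$ solves the loop equations. Its real or imaginary part does not decay, so the loop is not stable.

Choose a complex matrix of norm one that attains $\Gamma$. Replace each entry by the real $2\times2$ matrix of multiplication by it. This gives a real block matrix $K^0$ with $\|K^0\|=1$ and $\|K^0\circ E\|_\infty=\Gamma$.

We use the converse small-gain theorem \cite[proof of Theorem 9.1]{zdg}, moved to the disc by a bilinear map. For every stable real rational $\Delta\neq0$, it gives a stable real rational $\Phi$ with $\|\Phi\|_\infty\le1/\|\Delta\|_\infty$ such that $I-\Delta\Phi$ is singular somewhere on the unit circle. Apply it to $\Delta=\zeta^2K^0\circ E$, and take a stable realization $(A_\Phi,B_\Phi,C_\Phi,D_\Phi)$ of $\Phi$. For $\epsilon>0$ consider
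\[
v(t+1)=\epsilon U(t),\quad \xi(t+1)=A_\Phi\xi(t)+B_\Phi v(t),\quad y(t+1)=\epsilon^{-1}\big(C_\Phi\xi(t)+D_\Phi v(t)\big).
\]
Give Agent $i$ the coordinates $y_i$ and $v_i$ and an equal share of $\xi$, padded if necessary. This is a system $(A_c,B)$ with $A_c$ Schur stable and $B$ block diagonal.

Let $KX=K^0y$ and $A=A_c-BK$. The $y$-component of $T_K$ is $\zeta^2\Phi$, and the other components are $O(\epsilon)$. Thus $\Gamma\kappa(K)\|T_K\|_\infty\le1+O(\epsilon)$. Finally, $I-(K\circ E)T_K=I-\Delta\Phi$ is singular at a point of the circle, so \eqref{eq:char} has a solution there. \qed

\section{Proof of Lemma~\ref{lem:harm}}\label{app:harm}
Choose a stochastic matrix with entries $p_{ik}>|Q_{ik}|$. In this proof $(Y_t)$ is its chain, and $\tau_j$ is the hitting time of $\N_j$. All hitting times are almost surely finite. Put
\[
M_t=\prod_{s<t}\frac{Q_{Y_sY_{s+1}}}{p_{Y_sY_{s+1}}},\qquad\text{so that }|M_t|\le1 .
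\]
By hypothesis, $M_tF_{Y_t,j}$ stopped at $\tau_j$ is a martingale bounded by one.

\textbf{A low-rank approximation.} Let $\Sigma\subseteq[L]$ be nonempty, with hitting time $\sigma$, and define
\[
F^\Sigma_{ij}=\Ex_i[M_\sigma F_{Y_\sigma,j}]=\sum_{s\in\Sigma}\Ex_i[M_\sigma;\,Y_\sigma=s]\,F_{sj}.
\]
This matrix has rank at most $|\Sigma|$. Optional stopping gives $F_{ij}=\Ex_i[M_{\sigma\wedge\tau_j}F_{Y_{\sigma\wedge\tau_j},j}]$. The two integrands agree when $\sigma\le\tau_j$. Therefore
\begin{equation}\label{eq:err}
|F_{ij}-F^\Sigma_{ij}|^2\le4\,\Pb_i(\tau_j<\sigma)^2\le4\,\Pb_i(\tau_j<\sigma).
\end{equation}

\textbf{Choice of $\Sigma$.} Fix nonnegative unit vectors $u,v$ and an integer $k\ge1$. Draw $j_0,\dots,j_k$ from the distribution $(v_j^2)$, independently of each other and of the chain. Let $\Sigma=\N_{j_1}\cup\dots\cup\N_{j_k}$, so that $\sigma=\min_{1\le l\le k}\tau_{j_l}$. Given the path of the chain, the times $\tau_{j_0},\dots,\tau_{j_k}$ are exchangeable. At most one of them is strictly smaller than all the others. Averaging \eqref{eq:err} thus gives
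\[
\Ex\,\|D_u(F-F^\Sigma)D_v\|_F^2\le4\sum_iu_i^2\,\Pb_i\Big(\tau_{j_0}<\min_{1\le l\le k}\tau_{j_l}\Big)\le\frac4{k+1}.
\]
Some outcome meets this bound, and it has $|\Sigma|\le kd$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $D_uFD_v$, with $s_r=0$ for $r>L$. By the Eckart--Young theorem,
\begin{equation}\label{eq:tail}
\sum_{r>kd}s_r^2\le\frac4{k+1}\qquad(k\ge1).
\end{equation}

\textbf{Summation.} Since $\|D_uFD_v\|_F\le1$, we have $\sum_{r\le d}s_r\le\sqrt d$. By Cauchy--Schwarz and \eqref{eq:tail},
\[
\sum_{kd<r\le2kd}s_r\le\sqrt{\frac{4kd}{k+1}}\le2\sqrt d .
\]
The blocks with $k=2^p$ and $0\le p<\lceil\log_2(L/d)\rceil$ cover all $d<r\le L$. Summing over them and using \eqref{eq:schur} proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:sym}}\label{app:sym}
Fix $|\zeta|<1$. Put $\mu=|1-\zeta|$, $g_k=g_k(\mu)$, $G=(I-\zeta W)^{-1}$ and $\hat G_{ik}=G_{ik}/g_k$.

\textbf{Factorization of $G$.} Each eigenvalue $\lambda$ of $W$ lies in $[2\eta-1,1]$, so $|1-\zeta\lambda|\ge1-|\lambda|\ge\eta(1-\lambda)$. Also $\mu\le|1-\zeta\lambda|+(1-\lambda)$. Together these give $\mu+1-\lambda\le(3/\eta)|1-\zeta\lambda|$. Hence
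\[
G=(\mu I+\Lambda)^{-1/2}\,G'\,(\mu I+\Lambda)^{-1/2}\quad\text{with }\|G'\|\le3/\eta .
\]
So $\hat G_{ik}=\langle a_i,b_k\rangle$ with $\|a_i\|=\sqrt{g_i}$ and $\|b_k\|\le3/(\eta\sqrt{g_k})$.

\textbf{Grouping.} Split $[L]$ into at most $1+\log_2b(W)$ classes, on each of which $g_k$ varies by at most a factor two. For a class $\mathcal I$, the factorization gives $\sn{\hat G_{\mathcal I,\mathcal I}}\le6/\eta$. Let $\sigma$ be the hitting time of $\mathcal I$. Since $G_{ik}=\Ex_i\sum_t\zeta^t1\{Y_t=k\}$, the strong Markov property gives
\[
\hat G_{ik}=\sum_{s\in\mathcal I}\Ex_i[\zeta^\sigma;\,Y_\sigma=s]\,\hat G_{sk}\qquad(i\in[L],\ k\in\mathcal I).
\]
By (S2), $\sn{\hat G_{[L],\mathcal I}}\le6/\eta$. By (S3), $\sn{\hat G}\le(6/\eta)\sqrt{1+\log_2b(W)}$.

\textbf{From $\hat G$ to $F$.} Let $C=(I-\zeta W)F$. By \eqref{eq:F}, $C_{kj}=0$ for $k\notin\N_j$. For $k\in\N_j$ we have $C_{kj}=\Ex_k[1-\zeta^{\nu}]$, where $\nu\ge1$ is the first return time to $\N_j$.

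Put $\rho=1/(1+\mu)$. For integers $t\ge1$,
\[
|1-\zeta^t|\le\min\{2,\mu t\}\le\frac{3\mu t}{1+\mu t}\le3(1-\rho^t).
\]
Let $\nu'\ge\nu$ be the first return time to $k$. By the renewal identity and $I-\rho W=\rho(\mu I+\Lambda)$,
\[
|C_{kj}|\le3\,\Ex_k[1-\rho^{\nu'}]=\frac3{[(I-\rho W)^{-1}]_{kk}}=\frac{3\rho}{g_k}.
\]
Thus $F=\hat G\,(D_gC)$, and the columns of $D_gC$ have $\ell_1$ norm at most $3d$. The lemma follows from (S2). \qed

\section{Proof of Lemma~\ref{lem:design}}\label{app:design}
\textbf{Partitions.} A tree with degrees at most $d-1$ and at least $s$ vertices splits into subtrees with sizes in $[s,ds]$. To see this, root the tree and repeatedly cut off a minimal rooted subtree with at least $s$ vertices. Each piece has at most $1+(d-1)(s-1)$ vertices. When fewer than $s$ vertices remain, merge them with the last piece.

Fix a spanning tree and let $\ell_*=\lfloor\log_dL\rfloor$. Splitting from the top down gives nested partitions at levels $\ell_*,\dots,0$. Level $\ell_*$ is the whole tree, and level $0$ consists of singletons. Each level-$\ell$ cell is a subtree with size in $[d^\ell,d^{\ell+1}]$.

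The level of a tree edge is the least level at which its ends share a cell. For $1\le p\le\ell$, a level-$\ell$ cell contains at most $d^{\ell+2-p}$ cells of level $p-1$. It therefore contains at most that many edges of level $p$.

\textbf{Weights.} Put $\omega=1/(2d)$. Give each tree edge of level $p$ the weight $\omega^p$, and each other edge the weight $\omega^{\ell_*}/L^2$. The diagonal takes the remainder. Then $w_{ii}\ge1/2$. All edge weights are at least $L^{-4}$, because $(2d)^{\ell_*}\le L^2$.

\textbf{Balance.} We use the variational formula
\begin{equation}\label{eq:cap}
\frac1{g_k(\mu)}=\min_{\phi_k=1}\Big(\mu\|\phi\|^2+\sum_{\text{edges }\{i,j\}}w_{ij}(\phi_i-\phi_j)^2\Big).
\end{equation}
Given $\mu$, let $\ell$ be the largest index in $\{1,\dots,\ell_*\}$ with $\mu d^\ell\le\omega^\ell$. Let $\ell=0$ if there is none. Let $\mathcal C$ be the level-$\ell$ cell of $k$.

For an upper bound, take $\phi$ to be the indicator of $\mathcal C$. If $\ell=\ell_*$, no edge leaves $\mathcal C$. Otherwise, for each $p>\ell$, at most $d^2$ tree edges of level $p$ leave $\mathcal C$, since they all lie in one level-$p$ cell. The total weight leaving $\mathcal C$ is then at most
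\[
2d^2\omega^{\ell+1}+\omega^{\ell_*}\le3d^2\omega^{\ell+1}\le3d^2\mu d^{\ell+1}.
\]
In both cases $1/g_k\le4d^3\mu d^\ell$.

For a lower bound, the case $\ell=0$ gives $1/g_k\ge\mu$. Let $\ell\ge1$. If $\phi\ge1/2$ on $\mathcal C$, the first term in \eqref{eq:cap} is at least $\mu d^\ell/4$. Otherwise $\phi$ drops by at least $1/2$ along a tree path in $\mathcal C$. The sum of $1/w_{ij}$ along this path is at most
\[
\sum_{p=1}^\ell d^{\ell+2-p}(2d)^p\le2d^2\omega^{-\ell}.
\]
By Cauchy--Schwarz, the second term in \eqref{eq:cap} is at least $\omega^\ell/(8d^2)$. In all cases $1/g_k\ge\mu d^\ell/(8d^2)$.

Since $\ell$ does not depend on $k$, the two bounds give $b(W)\le32d^5$. \qed

\section{Proofs of Corollary~\ref{cor:lqr} and Lemma~\ref{lem:test}}\label{app:lqr}
For $B=P=R=I$ we have
\begin{equation}\label{eq:ric}
S=I+A^\top S(I+S)^{-1}A,\qquad A+K^*=(I+S)^{-1}A .
\end{equation}
For a scalar $\alpha$ in place of $A$, the solution $s(\alpha)$ is the positive root of $s^2-\alpha^2s-1$. It increases with $|\alpha|$, and $s\ge\max\{1,\alpha^2\}$. Put $r(\alpha)=1/(1+s(\alpha))$ and $c(\alpha)=\alpha r(\alpha)$. Differentiating the identity $c+1/c=\alpha+2/\alpha$ gives
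\[
c'(\alpha)=\frac{2-\alpha^2}{(1+s)^2-\alpha^2}=\frac{2-\alpha^2}{2(1+s)+\alpha^2(s-1)} .
\]
Hence
\begin{equation}\label{eq:rc}
0<r\le\tfrac12,\qquad|c|\le\tfrac12,\qquad|c'|\le\tfrac12 .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:lqr}]
Let $A=aI+A'$ with $\varepsilon=\|A'\|<1/(8\max\{\Gamma,1\})$. By \eqref{eq:ric}, the largest eigenvalue $\lambda$ of $S$ obeys $\lambda\le1+\sigma_{\max}(A)^2\lambda/(1+\lambda)$. So $\lambda\le s(\sigma_{\max}(A))$. Likewise $\lambda_{\min}(S)\ge s(\sigma_{\min}(A))$.

Every eigenvalue of $S$ therefore equals $s(\alpha)$ for some $\alpha\ge0$ within $\varepsilon$ of $|a|$. For such $\alpha$, \eqref{eq:rc} gives
\[
|a|\,|r(\alpha)-r(a)|\le|c(\alpha)-c(|a|)|+\varepsilon r(\alpha)\le\varepsilon .
\]
Thus $N=a(I+S)^{-1}-c(a)I$ has norm at most $\varepsilon$. Now
\[
A+K^*=c(a)I+N+(I+S)^{-1}A',\qquad K^*=(c(a)-a)I+N-S(I+S)^{-1}A' .
\]
The first identity gives $\|A+K^*\|\le\frac12+\frac32\varepsilon\le\frac34$, so $\|T_{K^*}\|_\infty\le4$. The second gives $\kappa(K^*)\le2\varepsilon$. Since $8\Gamma\varepsilon<1$, Proposition~\ref{prop:gain}(a) applies.
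\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
We have $\|O\|=1$, and $f(\zeta_0)$ is an eigenvalue of $O\circ E(\zeta_0)$. So $\Gamma\ge|f(\zeta_0)|$.

If $\zeta_0f(\zeta_0)=0$, the second claim is empty. Otherwise, replacing $O$ by $-O$ if needed, assume $\zeta_0f(\zeta_0)<0$. Let $\varepsilon=8/|\zeta_0f(\zeta_0)|$ and $A=aI+\varepsilon O$. This matrix is normal, so $S=s(|A|)$ with $|A|=(A^\top A)^{1/2}$. Hence $A_c=A+K^*=r(|A|)A$ has norm at most $1/2$. Since $O\Pi=0$,
\[
A_c=c(a)\Pi+c_1(I-\Pi)+c_2O .
\]
If $O^\top=O$, then $c_1,c_2=\frac12\big(c(a+\varepsilon)\pm c(a-\varepsilon)\big)$. If $O^\top=-O$, then $(c_1,c_2)=r(\sqrt{a^2+\varepsilon^2})\,(a,\varepsilon)$. In both cases \eqref{eq:rc} gives $|c_1|\le1/2$ and $|c_2|\le\varepsilon/2$.

Because $E$ has zero diagonal,
\[
K^*\circ E=(c(a)-c_1)\,\Pi\circ E-(\varepsilon-c_2)\,O\circ E .
\]
So, for $\zeta\in[-1,1]$, the vector $\one$ is an eigenvector of $I-\zeta(A_c+K^*\circ E(\zeta))$. Its eigenvalue $\chi(\zeta)$ is real and continuous, with $\chi(0)=1$. The row sum of $\Pi\circ E$ has modulus at most $2$, so
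\[
\chi(\zeta_0)\le1+\tfrac12+2-\tfrac\varepsilon2|\zeta_0f(\zeta_0)|=-\tfrac12 .
\]
Thus $\chi$ vanishes strictly between $0$ and $\zeta_0$. There \eqref{eq:char} holds with $x=\one$, which gives an exponentially growing solution.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}(a)}\label{app:cycle}
\textbf{The network.} Let $\mathcal D=\{v\in V:h(v)=-1\}$. Then $|\mathcal D|=(q-(-2)^n)/2$ lies in $[q/4+2,\,3q/4]$. On $\mathbb Z_m\times V$, join $(s,x)$ to $(s\pm1,x)$, and to $(s,x+v)$ for $v\in\mathcal D$. The graph is connected, and $d=|\mathcal D|+3$.

Define $W$ by the following walk, for a small $\omega>0$. With probability $1/2$ it stays put. With probability $(1-\omega)/2$ it moves to $(s+1,x)$. With probability $\omega/2$ it moves to a uniform element of its neighborhood. This matrix is translation invariant, hence doubly stochastic.

\textbf{The test matrix.} Let $C_{st}=\gamma_{t-s}$ be the discrete Hilbert transform on $\mathbb Z_m$, where
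\[
\gamma_k=\frac2m\sum_{l=1}^{m/2-1}\sin\frac{2\pi kl}m=
\begin{cases}\frac2m\cot\frac{\pi k}m,&k\text{ odd},\\0,&k\text{ even}.\end{cases}
\]
It is antisymmetric. Its eigenvalues are $\pm\mathrm i$, except for zeros at frequencies $0$ and $m/2$. The projection $\Pi_0$ onto its kernel has entries $(1+(-1)^{t-s})/m$, so it is stochastic.

Take $O=-C\otimes\Omega$ and $\Pi=\Pi_0\otimes I$. By translation invariance, the hypotheses of Lemma~\ref{lem:test} hold. Since $O\one=0$, the function $f$ is also the row sum of $O\circ H$.

\textbf{The estimate.} Let $\rho=2^{-4/m}\ge1/2$ and $\zeta_0=2\rho/(1+\rho)\in[\rho,1)$. The coefficients of the power series $H$ lie in $[0,1]$ and are continuous in $\omega$. So $f(\zeta_0)$ is continuous at $\omega=0$, with the convention $\zeta_0^\infty=0$. We compute it there.

Starting from $(0,0)$, the walk stays on $\mathbb Z_m\times\{0\}$. The time it takes to advance one step has generating function $\zeta_0/(2-\zeta_0)=\rho$. For a source $(k,v)$ with $k\in\{1,3,\dots,m-1\}$, \eqref{eq:hit} gives
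\[
\zeta_0H_{(0,0),(k,v)}(\zeta_0)=
\begin{cases}
\rho^k,&v\in\mathcal D,\\
\rho^{k-1},&v=0,\ 3\le k\le m-3,\\
\zeta_0,&v=0,\ k\in\{1,m-1\},\\
0,&\text{otherwise}.
\end{cases}
\]
Put $\varphi=\sum_{k=1}^{m-1}\gamma_k\rho^k=\sum_{0<k<m/2}\gamma_k(\rho^k-\rho^{m-k})$. All terms in the last sum are nonnegative. For odd $k\le m/4$ we have $\gamma_k\ge1/(2k)$ and $\rho^k-\rho^{m-k}\ge3/8$. Hence
\[
\varphi\ge\frac3{16}\sum_{k\le m/4,\ k\text{ odd}}\frac1k\ge\frac3{16}\max\Big\{1,\frac12\ln\frac m4\Big\}\ge\frac3{64}\ln m .
\]
Summing the row of $O\circ H$,
\[
\sqrt q\,\zeta_0f(\zeta_0)=(|\mathcal D|-\rho^{-1})\varphi+\gamma_1(1-\zeta_0)+\gamma_1(\zeta_0-\rho^{m-2})\ge\frac q4\,\varphi .
\]
So $\zeta_0f(\zeta_0)\ge\frac3{256}\sqrt q\ln m$ at $\omega=0$. It exceeds $\frac1{100}\sqrt q\ln m$ for small $\omega>0$, and Lemma~\ref{lem:test} finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}(b)}\label{app:tree}
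\textbf{The network.} Take a complete binary tree of depth $n$ with root $o$, and call its vertices \emph{nodes}. Replace each edge between depths $\ell-1$ and $\ell$ by a path of length $2^{\ell+1}$. The resulting tree $\mathcal T$ has $n_0$ vertices, with $4^n\le n_0\le4^{n+1}$.

Let $t_0=20n_0^2$, and let $n'$ be the least integer with $2^{n'}>4t_0$. Attach a second complete binary tree, the \emph{reservoir}, of depth $n'$ and with the same root $o$. Then $L=O(16^n)$ and $d=5$. Give every edge the weight $1/5$, and put the remainder on the diagonal. Let $\zeta=2^{-1/t_0}$.

\textbf{A gap between siblings.} Let $y,y'$ be sibling nodes of depth $\ell$, with parent $z$. Let $x$ be a leaf of $\mathcal T$ at or below $y$. We claim that
\begin{equation}\label{eq:gap}
E_{xy}(\zeta)-E_{xy'}(\zeta)\ge1/160 .
\end{equation}
Start the walk at $x$. It must pass $y$ and then $z$ before it reaches $\N_{y'}$, so $\tau_y\le\tau_{y'}$ always. The node $z$ is at distance $2^{\ell+1}-4$ from $o$, and at distance $2^{\ell+1}-1$ from $\N_{y'}$. By gambler's ruin, the walk reaches $o$ before $\N_{y'}$ with probability at least $1/2$.

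The mean time to cross an edge toward $o$ is five times the number of vertices below that edge. So the mean time to reach $o$ is at most $5n_0^2=t_0/4$. By Markov's inequality, with probability at least $1/4$ the walk reaches $o$ both by time $t_0$ and before $\N_{y'}$.

From $o$, the next step enters the reservoir with probability $2/5$. At inner vertices of the reservoir, the walk moves down twice as often as up. It therefore reaches depth $n'$ before $o$ with probability at least $1/2$. Each later excursion from depth $n'$ reaches $o$ with probability $1/(2^{n'}-1)\le1/(4t_0)$. So the walk avoids $o$ for $2t_0$ further steps with probability at least $1/2$.

Altogether, $\tau_y\le t_0$ and $\tau_{y'}>2t_0$ with probability at least $\frac14\cdot\frac25\cdot\frac12\cdot\frac12=\frac1{40}$. Since $\zeta^{t_0}-\zeta^{2t_0}=1/4$, \eqref{eq:hit} gives \eqref{eq:gap}.

\textbf{The Haar test.} Let $u_x=2^{-n/2}$ on the leaves of $\mathcal T$. Let $v_y=(n2^\ell)^{-1/2}$ on the nodes of depth $\ell\in\{1,\dots,n\}$. Both vectors are zero elsewhere and have norm one.

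For a node $z$ with children $y,y'$ of depth $\ell$, define two vectors. The vector $\alpha_z$ equals $2^{-(n-\ell+1)/2}$ on the leaves at or below $y$, the negative of this on those at or below $y'$, and zero elsewhere. The vector $\beta_z$ equals $2^{-1/2}$ at $y$, $-2^{-1/2}$ at $y'$, and zero elsewhere. Both families $(\alpha_z)$ and $(\beta_z)$ are orthonormal.

Applying \eqref{eq:gap} to all $2^{n-\ell+1}$ leaves below $z$ gives
\[
\alpha_z^\top D_uE(\zeta)D_v\beta_z\ge\frac{2^{-\ell}}{160\sqrt n}.
\]
There are $2^{\ell-1}$ such nodes for each $\ell$. By \eqref{eq:schur},
\[
\Gamma\ge\|D_uE(\zeta)D_v\|_1\ge\sum_z\alpha_z^\top D_uE(\zeta)D_v\beta_z\ge\frac{\sqrt n}{320}. \qquad\qed
\]

\end{document}
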